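# DEPOT: Minimax Offline Learning of Dynamic Treatment Regimes with Fewer Trajectories than State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based methods for dynamic treatment regimes (DTRs) can assess treatments that were never observed. Their guarantees, however, pass through the total variation error of a fitted transition law, and so require a sample size proportional to the number $p$ of state variables. We determine how many trajectories are actually needed. Consider the $K$-stage linear transition model with an arbitrary bounded reward and known noise whose independent coordinates have an $m$-smooth density. Let $D$ measure how well the data cover the optimal regime, and let $L\le p$ be the logarithm of the number of treatment sequences. Up to logarithmic factors, the minimax suboptimality from $n$ trajectories is

$$\min\Big\{1,\ \sqrt{DL/n}+\sqrt{Kp}\,(D/n)^{m/2}\Big\}.$$

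The state dimension therefore enters the sample complexity as $p^{1/m}$. The rate is attained by DEPOT, a pessimistic method that treats estimation error as part of the transition noise. For Gaussian noise with unknown covariance, its guarantee is optimal up to a constant, and neither the bound nor its sample size condition involves $p$. A dimension-free guarantee also holds for Gaussian process dynamics.

## 1 Introduction

A dynamic treatment regime chooses each treatment from the patient's history so far (Murphy, 2003; Robins, 2004). Regimes are often learned from medical records, which contain many measurements per visit but only the treatments that clinicians were willing to give. Positivity then fails, and the outcome of an unobserved treatment has to be extrapolated.

Model-based offline learning extrapolates through a fitted transition law and uses pessimism where the fit is unreliable (Yu et al., 2020). For dynamics that are linear in known features (Kakade et al., 2020), and for Gaussian process (GP) dynamics, Chang et al. (2021) and Uehara and Sun (2022) proved guarantees under partial coverage. Zhang et al. (2025) developed this approach for history-dependent regimes in their POLAR algorithm, which is our starting point. Model-free theory for linear Markov decision processes (Jin et al., 2021) does not apply to these models, because their value functions need not be linear in the features.

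These model-based analyses bound the loss of a policy by the $L_1$ error of the transition law. With $p$ state variables, that error is of order at least $\sqrt{p/n}$. It is natural to ask whether the transition law must be estimated this well before a good regime can be learned. In tabular models the answer is no (Agarwal et al., 2020; Li et al., 2024), and the same is true given a simulator (Kearns et al., 2002). Both settings supply real transitions from each relevant history and action, which is what is missing without positivity. The lower bound of Zhang et al. (2025) does not address the question, since its instances share one transition law and differ in their rewards.

We answer the question with a method called DEPOT (deconvolved pessimistic optimization of treatments). There are three contributions. First, we find the minimax rate in the linear transition model up to logarithms. If the noise has $m$ derivatives, the sample complexity grows as $p^{1/m}$, so for $m\ge2$ a near-optimal regime can be learned long before the transition law can. For $m=1$, linear growth is unavoidable. Second, for Gaussian noise with unknown covariance, we remove the state dimension entirely and select the pessimism parameter from the data. Third, we obtain a dimension-free bound under a GP prior, with a better exponent in $n$ than that of POLAR. To our knowledge, no earlier offline guarantee for these models is informative when $n\ll p$.

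Several ingredients have precedents. Shrinking the variance to estimate a normal law without bias is classical (Ghurye and Olkin, 1969), as is simulating one normal linear experiment from another (Hansen and Torgersen, 1974). Koltchinskii and Zhilova (2021) study bias reduction for smooth functionals of a high-dimensional normal mean. Lemma 1 uses the signed-kernel method of Lou et al. (2024), who treat Laplace, Erlang and uniform noise. Lemma 2 adapts the mixture approximation of Kruijer et al. (2010). Our separation of the stages is a regression analogue of the subsampling in Li et al. (2024).

Section 2 sets up the problem, Section 3 describes DEPOT, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Preliminaries

Write $H_k=(S_1,A_1,\dots,S_k)$ for the history and $X_k=(H_k,A_k)$. The initial state has a known law, and later states lie in $\mathbb R^p$. Each action set $\mathcal A_k$ is finite with at least two elements, and

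$$L=\sum_{k=1}^K\log|\mathcal A_k|.$$

The total reward is a known measurable function $r(H_{K+1})\in[0,1]$. Policies may randomize and may use the whole history.

For kernels $P=(P_k)$, let $\mathbb E_P^\pi$ denote expectation under policy $\pi$, and let $V^\pi_{P,r}=\mathbb E^\pi_P\,r$. We write $P_k\psi(x)=\int\psi(s)P_k(ds\mid x)$. The data are $n$ independent trajectories from the true kernels $P^*$ under an unknown behavior policy, and we take $n$ even. The suboptimality relative to a comparator $\pi$ is

$$\mathrm{Subopt}(\widehat\pi;\pi)=V^\pi_{P^*,r}-V^{\widehat\pi}_{P^*,r}.$$

The linear transition model is

$$S_{k+1}=W_k\phi_k(X_k)+\varepsilon_k. \tag{1}$$

Here $\phi_k$ is a known measurable map into $\mathbb R^d$, the matrix $W_k$ is unknown and unrestricted, and $\varepsilon_k$ is independent of the past.

Let $\Psi_k$ be the second moment matrix of $\phi_k(X_k)$ under the behavior policy. The *leverage* of $x$ is $\mathrm{lev}_k(x)=\phi_k(x)^\top\Psi_k^+\phi_k(x)$, set to $\infty$ if $\phi_k(x)$ is outside the range of $\Psi_k$. A policy is *$D$-covered* if $\max_k\mathrm{lev}_k(X_k)\le D$ almost surely under it. This does not require positivity. Our bounds also apply under the partial coverage condition of Zhang et al. (2025), $\mathbb E^\pi_{P^*}\phi_k\phi_k^\top\preceq C_k\Psi_k$, which implies

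$$\mathbb E^\pi_{P^*}\max_k\mathrm{lev}_k\le d\sum_kC_k. \tag{2}$$

**Assumption 1 (Offline design).** The behavior policy is $\kappa$-covered for some $\kappa\ge1$, and $n\ge20\kappa\log(4K\kappa n)$.

This condition does not involve $p$, and it allows $\Psi_k$ to be singular.

**Assumption 2 ($m$-smooth noise).** Let $m\ge1$ be an integer and $B\ge1$. The noise coordinates are independent with a known density $f$, and $\mathbb Ee^{|\varepsilon|/B}\le2$ for $\varepsilon\sim f$. There is a 1-Lipschitz function $\ell:\mathbb R\to[0,1]$ with $\mathbb E\,\ell(\varepsilon)^{-2m}\le B$ such that $f$ is $C^m$ on $\{\ell>0\}$ and satisfies there

$$|f^{(j)}|\le f/\ell^{\,j},\qquad 1\le j\le m.$$

The function $\ell$ is a local length scale. Normal, logistic and finite normal mixture densities satisfy the assumption for every $m$, with $\ell\propto1/(1+|x|)$ and suitable $B$. The Beta$(a,a)$ density satisfies it for $m<a/2$.

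We write $\gamma_v$ for the $N(0,v)$ density, $\gamma=\gamma_1$, and $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. Recall that $d_{TV}\le d_H$, that $d_H^2$ is at most both the $\chi^2$ divergence and the $L_1$ distance, and that $d_H^2$ is subadditive over products. Unless stated otherwise, constants $c>0$ depend only on $(m,B)$ and may change between occurrences.

## 3 Method

### 3.1 Overview of DEPOT

A plug-in model fails in high dimension because estimation error is added on top of the noise. Take $K=1$, $W_1=0$ and standard normal noise. Action 0 has $\phi=0$ and reward $1/4$. Action 1, which is always observed, has $\phi=1$ and reward $\mathbf 1\{\|S_2\|^2\le p\}$, so its value tends to $1/2$ as $p\to\infty$.

Least squares gives $\|\widehat W\|^2\approx p/n$. When $n=o(\sqrt p)$, this exceeds the fluctuations of $\|S_2\|^2$, and the fitted value of action 1 tends to zero. The POLAR penalty vanishes at $\phi=0$, so for every penalty multiplier the penalized model prefers the wrong action.

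DEPOT first makes the estimation error normal with a known scale. It then removes that amount of normal noise from the fitted kernel. The result can be far from the truth in total variation, but it is nearly unbiased and concentrates on each fixed test function. The following property takes the place of an $L_1$ uncertainty quantifier.

**Assumption 3 (Effective counts).** The random kernels $\widehat P_1,\dots,\widehat P_K$ are independent. There are fixed kernels $\bar P_k$ and fixed functions $N_k\ge1$ such that, whenever $N=N_k(x)>1$, we have $\mathbb E\widehat P_k(\cdot\mid x)=\bar P_k(\cdot\mid x)$ and

$$\mathbb E\exp\{N\,\widehat P_k\psi(x)\}\le\{\bar P_ke^{\psi}(x)\}^N\quad\text{for all measurable $\psi$ with }\sup\psi-\inf\psi\le2. \tag{3}$$

The empirical law of $N$ independent draws from $\bar P_k(\cdot\mid x)$ satisfies (3) with equality.

### 3.2 The fitted kernels

Split the trajectories into two halves. Let $\Omega_k$ be one third of the Gram matrix of the stage-$k$ features in the first half, and let $\varrho_k$ be its rank. Put $\tau_k^2(x)=\phi_k(x)^\top\Omega_k^+\phi_k(x)$, set to $\infty$ outside the range of $\Omega_k$.

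In the second half, let $\Phi_k$ be the $(n/2)\times d$ design matrix, $\Lambda_k=\Phi_k^\top\Phi_k$, and $Y_k$ the $p\times(n/2)$ response matrix. Let the columns of $O_k$ be an orthonormal basis of the orthogonal complement of the columns of $\Phi_k$. Collect the first $\varrho_k$ columns of $Y_kO_k$ in $R_k'$, and call the others $R_{k,1},R_{k,2},\dots$. Choose $T_k\in\mathbb R^{\varrho_k\times d}$ with $T_k^\top T_k=\Omega_k^+-\Lambda_k^+$, and set

$$\widehat W_k=Y_k\Phi_k\Lambda_k^++R_k'T_k. \tag{4}$$

For normal errors, the second term makes the law of $\widehat W_k$ independent of the realized design, which separates the stages. If any step is undefined, DEPOT returns an arbitrary policy.

Non-normal noise requires two scalar transformations.

**Lemma 1 (Dithering).** Suppose $\mathbb Ee^{|\varepsilon|/B}\le2$ for $\varepsilon\sim f$. For even $J\ge2$ and $v=64JB^2$, there is a probability density $w$ with $d_{TV}(f*w,\gamma_v)\le2^{1-J}$.

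**Lemma 2 (Deconvolution).** Under Assumption 2 there are constants $c_1$ and $s_0\le1/(4c_1)$ such that, for each $0<s\le s_0$, some probability density $g_s$ satisfies

$$d_H(g_s*\gamma_{s^2},f)\le c_1s^m,\qquad d_H(g_s,g_s(\cdot-t))\le c_1|t|\quad\text{for all }t.$$

**Example 1 (Smooth noise).** Fix a coverage level $D\ge1$. Let $J$ be the least even integer with $2^{J-1}\ge n^2Kp$. Add an independent draw from $w$ to each entry of $Y_k$, leave the features unchanged, and compute (4). Put $s^2=12vD/n$ and $N=1/(8c_1^2s^2)$.

If $v\tau_k^2(x)\le s^2$, set $N_k(x)=N$ and let $\widehat P_k(\cdot\mid x)$ be the law of $\widehat W_k\phi_k(x)+\xi$. The coordinates of $\xi$ are independent with law $g_s*N(0,s^2-v\tau_k^2(x))$. At all other $x$, set $N_k(x)=1$ and use any fixed kernel.

**Example 2 (Gaussian noise with unknown covariance).** Compute (4) from the original responses. Set $N=N_k(x)=\max\{1,\lfloor\min(\tau_k^{-2}(x),n/4)\rfloor\}$. If $N>1$, let $\widehat P_k(\cdot\mid x)$ be the empirical law of

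$$\widetilde S_i=\widehat W_k\phi_k(x)+R_{k,i}-\Big(1-\sqrt{1-N\tau_k^2(x)}\Big)\frac1N\sum_{j=1}^NR_{k,j},\qquad i\le N. \tag{5}$$

Otherwise use any fixed kernel.

### 3.3 The modified DTR and its optimization

For $\lambda>0$, put $\alpha_0=0$ and $\alpha_k=\lambda\max_{j\le k}\{N_j(X_j)-1\}^{-1}$. The modified reward is

$$\widetilde r=r-\alpha_K\ \text{ if }\alpha_K\le1,\qquad\widetilde r=-1\ \text{ otherwise}.$$

A trajectory is thus charged once, for its least supported transition.

**Algorithm 1 (DEPOT).**

1. Construct $(\widehat P_k,N_k)$ as in Example 1 or 2.
2. Form the modified DTR $(\widehat P,\widetilde r)$.
3. Return its optimal policy $\widehat\pi_\lambda$, found by backward induction with a fixed rule for ties.

To select $\lambda$ from the data, let $\widehat\lambda$ maximize $V^{\widehat\pi_\lambda}_{\widehat P,\widetilde r}-(L+\log n)/\lambda$ over the powers of two in $[1,n]$.

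Call a random policy *backward* if its $k$-th rule is a function of $\widehat P_k,\dots,\widehat P_K$ alone. The policy $\widehat\pi_\lambda$ is backward. So are the iterates of the exact soft-max update underlying POLAR, with fixed step sizes and a uniform start. Using them in step 3 adds their expected optimization error to our bounds.

## 4 Theory

### 4.1 A general suboptimality bound

Optimizing in an unbiased model creates selection bias. The first theorem shows that this bias depends only on the number of treatment sequences, although the policy class is unrestricted.

**Theorem 1.** Suppose Assumption 3 holds.

(i) Every backward policy $\widehat\pi$ satisfies $\mathbb E\exp\{\lambda(V^{\widehat\pi}_{\widehat P,\widetilde r}-V^{\widehat\pi}_{\bar P,r})\}\le e^L$.

(ii) For every fixed policy $\pi$,

$$\mathbb E\big[V^\pi_{\bar P,r}-V^{\widehat\pi_\lambda}_{\bar P,r}\big]\le L/\lambda+2\,\mathbb E^\pi_{\bar P}\min\{1,\alpha_K\}.$$

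(iii) The policy $\widehat\pi_{\widehat\lambda}$ satisfies the bound in (ii) for every $\lambda$ in the grid, with $L$ replaced by $L+\log n$ and with $2/n$ added.

### 4.2 Results for specific transition dynamics

#### 4.2.1 Linear transition model with smooth noise

The next two theorems are our main results. Let $\iota=\log(2nKp)$.

**Theorem 2 (Suboptimality under smooth noise).** Suppose (1) and Assumptions 1 and 2 hold. Run DEPOT with Example 1 and $\lambda=\sqrt{LN}$. For every policy $\pi$,

$$\mathbb E\,\mathrm{Subopt}(\widehat\pi_\lambda;\pi)\le c\sqrt{\frac{DL\iota}n}+c\sqrt{Kp}\Big(\frac{D\iota}n\Big)^{m/2}+2\,\mathbb P^\pi_{P^*}\Big(\max_k\mathrm{lev}_k>D\Big).$$

The last term is zero for a $D$-covered policy, and is at most $2d\sum_kC_k/D$ under (2).

Fix $K$, $p$ and the action sets. Let $\mathcal M(m,B,D)$ contain all instances of (1) that satisfy Assumption 2 and in which the behavior policy and an optimal policy $\pi^*$ are $D$-covered. The learner is told the features, reward, initial law and noise density.

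**Theorem 3 (Minimax lower bound).** For each $m\ge1$ there is a constant $B_m$ such that the following holds. If $B\ge B_m$, $\log3\le L\le p$ and $D\ge\lceil\log_2(16Kp)\rceil^2$, then

$$\inf_{\widehat\pi}\sup_{\mathcal M(m,B,D)}\mathbb E\,\mathrm{Subopt}(\widehat\pi;\pi^*)\ge c\min\Big\{1,\ \sqrt{\frac{DL}n}+\sqrt{Kp}\Big(\frac D{n\log(2Kp)}\Big)^{m/2}\Big\}.$$

The bound $c\min\{1,\sqrt{DL/n}\}$ already holds with standard normal noise, for every $D\ge1$.

On this class Assumption 1 holds with $\kappa=D$ whenever the bound of Theorem 2 is below one, provided its constant is large enough. The two theorems therefore match up to logarithms at every sample size. Solving for $n$ gives the following.

**Corollary 1 (Sample complexity).** Under the conditions of Theorem 3, for $\epsilon\le c$, the number of trajectories necessary and sufficient for expected suboptimality $\epsilon$ is

$$n=\widetilde\Theta\Big(\frac{DL}{\epsilon^2}+D\Big(\frac{Kp}{\epsilon^2}\Big)^{1/m}\Big).$$

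Estimating the transition law gains nothing from smoother noise.

**Proposition 1.** Let $L\ge\log3$ and $D\ge1$. For every estimator $\check P_K$, there is an instance with standard normal noise, whose behavior and optimal policies are $D$-covered, such that

$$\mathbb E\,\mathbb E^{\pi^*}_{P^*}\|\check P_K(\cdot\mid X_K)-P_K^*(\cdot\mid X_K)\|_1\ge c\min\{1,\sqrt{Dp/n}\}.$$

Any bound that sums $L_1$ errors of fitted kernels therefore needs $n\gtrsim Dp$.

#### 4.2.2 Linear transition model with Gaussian noise

**Theorem 4.** Suppose (1) and Assumption 1 hold with $\varepsilon_k\sim N(0,\Sigma_k)$, where $\Sigma_k$ is unknown and may be singular. Let $\pi$ be any policy and let $\bar D\ge\mathbb E^\pi_{P^*}\max\{1,\mathrm{lev}_1,\dots,\mathrm{lev}_K\}$. DEPOT with Example 2 and $\lambda=\sqrt{nL/(96\bar D)}$ satisfies

$$\mathbb E\,\mathrm{Subopt}(\widehat\pi_\lambda;\pi)\le20\sqrt{\bar DL/n}+1/n.$$

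Without knowledge of $\bar D$, the choice $\widehat\lambda$ gives $c\sqrt{\bar D(L+\log n)/n}$ for a universal $c$.

By (2), one may take $\bar D=1+d\sum_kC_k$. By Theorem 3, the first bound is optimal up to a constant when $\log 3\le L\le p$.

#### 4.2.3 Gaussian process transition model

Let $S_{k+1}=g_k(X_k)+\varepsilon_k$ with $\varepsilon_k\sim N(0,\sigma^2I)$. The coordinates of the $g_k$ have independent, jointly measurable, centered GP priors, with one kernel per stage. The posterior of $g_k(x)$ is $N(\widehat g_k(x),\widehat v_k(x)I)$. Let $\widehat\pi$ be optimal for the predictive kernels $N(\widehat g_k(x),(\sigma^2+\widehat v_k(x))I)$.

**Theorem 5.** On average over the prior and the data,

$$\mathbb E\,\mathrm{Subopt}(\widehat\pi;\pi^*)\le\frac6\sigma\Big(L\,\mathbb E\,\mathbb E^{\pi^*}_{P^*}\max_k\widehat v_k(X_k)\Big)^{1/2}.$$

Suppose further that each kernel is bounded by one and has a separable reproducing kernel Hilbert space, and that for almost every $g$ and each $k$:

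- the kernel eigenvalues under the offline law of $X_k$ are at most $c_0j^{-\omega}$, where $\omega>1$;
- every function in that space has second moment under $\pi^*$ at most $C$ times its offline second moment.

Then the bound is at most $c\sqrt{CKL}\,n^{1/(2\omega)-1/2}$, where $c$ depends only on $(c_0,\omega,\sigma)$.

Zhang et al. (2025) obtain the exponent $5/(2\omega)-1/2$ for $\omega>5$, using a penalty that grows with $p$. Their bound is stated with high probability, while ours is a prior average. Uehara and Sun (2022) also observed that a prior-average guarantee needs no penalty.

## 5 Conclusion and Discussion

When treatments must be assessed by extrapolation, the smoothness of the transition noise determines the cost of a large state space. With one derivative the sample size must grow linearly in $p$, with $m$ derivatives it grows as $p^{1/m}$, and with Gaussian noise it need not grow at all.

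The results have limitations. They are statistical, and backward induction can take time exponential in $K$. Outside the Gaussian case we assume a known noise law with independent coordinates, and our bounds differ by logarithmic factors. Assumption 1 is restrictive when the behavior policy visits some feature directions very rarely. Finally, the practical performance of DEPOT remains to be tested.

# Supplementary Materials

## A Analysis of the Fitted Kernels

Two lemmas, proved in Section C, are used to verify Assumption 3.

**Lemma S1.** Let $G$ be a law on $\mathbb R$ with $d_H(G,G(\cdot-t))\le b|t|$ for all $t$. Let $P_y$ be the law of $y+\xi$ with $\xi\sim G^{\otimes p}$, and let $U\sim N(\mu,\tau^2I_p)$. If $N>0$, $8Nb^2\tau^2\le1$ and $\sup\psi-\inf\psi\le2$, then

$$\mathbb E\exp(NP_U\psi)\le(\mathbb EP_Ue^\psi)^N.$$

**Lemma S2.** Suppose Assumption 1 holds. Suppose the columns of $Y_k-W_k\Phi_k^\top$ are independent $N(0,\Sigma_k)$ vectors, independent of everything generated before the $k$-th transitions. There are an event $\mathcal E$, determined by the first half of the data, and ideal versions of $(\widehat W_k,R_{k,1},R_{k,2},\dots)$ with the following properties.

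(a) With probability at least $1-1/n$, the event $\mathcal E$ holds and all ideal versions equal the computed ones.

(b) On $\mathcal E$, we have $\tau_k^2\le12\,\mathrm{lev}_k/n$.

(c) On $\mathcal E$, given the first half, the ideal versions are independent across $k$. Whenever $\tau_k(x)<\infty$, we have $\widehat W_k\phi_k(x)\sim N(W_k\phi_k(x),\tau_k^2(x)\Sigma_k)$. There are at least $n/4$ vectors $R_{k,i}$, which are independent $N(0,\Sigma_k)$ and independent of $\widehat W_k$.

## B Proofs

### B.1 Proof of Theorem 1

For $z\in[0,1]$, define $\chi_0(z)=z$ and

$$\chi_\alpha(z)=\alpha^{-1}\log\{1+(e^\alpha-1)z\}-\alpha\qquad(\alpha>0).$$

The logarithm is the cumulant generating function $\zeta(\alpha)$ of a Bernoulli$(z)$ variable, so $0\le\zeta''\le1/4$. Hence $\zeta(\alpha)/\alpha=\int_0^1\zeta'(t\alpha)\,dt$ starts at $z$ and has derivative in $[0,1/8]$. It follows that $\chi_\alpha(z)$ decreases in $\alpha$ and that $\chi_\alpha(z)\ge z-\alpha$. Also $\chi_\alpha$ is concave, and $e^{\alpha\chi_\alpha(z)}$ is affine in $z$.

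Let $\widehat V_k$ and $V_k$ be the value functions of $\widehat\pi$ in $(\widehat P,\widetilde r)$ and $(\bar P,r)$. Both depend only on $\widehat P_k,\dots,\widehat P_K$. For a history $h_k$ with $\alpha_{k-1}\le1$, put $\Delta_k=\widehat V_k-\chi_{\alpha_{k-1}}(V_k)$. We show by backward induction that, for each such fixed history,

$$\mathbb Ee^{\lambda\Delta_k(h_k)}\le\prod_{j\ge k}|\mathcal A_j|. \tag{S1}$$

This holds for $k=K+1$ because $\Delta_{K+1}=r-\alpha_K-\chi_{\alpha_K}(r)\le0$.

For the induction step, write $x=(h_k,a)$ and

$$Z_a=\widehat P_k\widehat V_{k+1}(x)-\chi_{\alpha_{k-1}}\big(\bar P_kV_{k+1}(x)\big).$$

Concavity gives $\Delta_k\le\max_aZ_a$, so $e^{\lambda\Delta_k}\le\sum_ae^{\lambda Z_a}$. It suffices to show that $\mathbb Ee^{\lambda Z_a}\le\prod_{j>k}|\mathcal A_j|$ for each $a$. Let $\alpha=\alpha_k(x)$. If $\alpha>1$, then $\widehat V_{k+1}(x,\cdot)=-1$ and $Z_a\le0$.

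Suppose $\alpha\le1$, and put $N=N_k(x)$, so that $\lambda/(N-1)\le\alpha$. Condition on $\widehat P_{k+1},\dots,\widehat P_K$. Since $|\widehat V_{k+1}|\le1$, inequality (3) applies to $\psi=\lambda\widehat V_{k+1}(x,\cdot)/N$. Together with Hölder's inequality it gives

$$\mathbb E\big[e^{\lambda\widehat P_k\widehat V_{k+1}}\mid\widehat P_{k+1},\dots,\widehat P_K\big]\le\big\{\bar P_ke^{\lambda\widehat V_{k+1}/N}\big\}^N\le\big\{\bar P_ke^{\lambda\chi_\alpha(V_{k+1})/(N-1)}\big\}^{N-1}\,\bar P_ke^{\lambda\Delta_{k+1}}.$$

By monotonicity of power means, the first factor on the right is at most

$$\big\{\bar P_ke^{\alpha\chi_\alpha(V_{k+1})}\big\}^{\lambda/\alpha}=e^{\lambda\chi_\alpha(\bar P_kV_{k+1})}\le e^{\lambda\chi_{\alpha_{k-1}}(\bar P_kV_{k+1})}.$$

Therefore $\mathbb Ee^{\lambda Z_a}\le\bar P_k\,\mathbb Ee^{\lambda\Delta_{k+1}}$, which proves (S1). Taking $k=1$ and applying Jensen's inequality over $S_1$ proves (i).

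For a fixed $\pi$, independence and unbiasedness give $\mathbb EV^\pi_{\widehat P,\widetilde r}=V^\pi_{\bar P,\widetilde r}$ by backward induction. Pairs with $N_k(x)=1$ cause no difficulty, since all their continuations have reward $-1$. As $r-\widetilde r\le2\min\{1,\alpha_K\}$, optimality of $\widehat\pi_\lambda$ yields

$$\mathbb EV^{\widehat\pi_\lambda}_{\widehat P,\widetilde r}\ge V^\pi_{\bar P,r}-2\mathbb E^\pi_{\bar P}\min\{1,\alpha_K\}. \tag{S2}$$

By (i) and Jensen's inequality, the left side is at most $\mathbb EV^{\widehat\pi_\lambda}_{\bar P,r}+L/\lambda$. This proves (ii).

Let $\mathcal C_\lambda$ be the criterion maximized by $\widehat\lambda$. From $z_+\le e^{\lambda z}/\lambda$ and (i), we get $\mathbb E(\mathcal C_\lambda-V^{\widehat\pi_\lambda}_{\bar P,r})_+\le1/(n\lambda)$. These bounds sum to at most $2/n$ over the grid. The selected policy therefore has expected value at least $\max_\lambda\mathbb E\mathcal C_\lambda-2/n$, and (S2) gives (iii). ∎

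### B.2 Proof of Theorem 2

We have $s^2\le cD\iota/n$, so the bound is trivial if $s>s_0$. Assume $s\le s_0$.

By Lemma 1, each dithered noise entry can be coupled with an $N(0,v)$ variable, independently across entries, so that the two differ with probability at most $2^{1-J}$. All entries agree with probability at least $1-1/n$. Apply Lemma S2 to the normal responses, with $\Sigma_k=vI$. Since values lie in $[0,1]$, restricting to $\mathcal E$ and passing to the ideal versions costs at most $2/n$. Condition on the first half.

Let $\bar P$ be model (1) with the true $W_k$ and noise density $g_s*\gamma_{s^2}$. Where $N_k(x)>1$, the estimation error has variance $v\tau_k^2(x)$ in each coordinate, and the kernel adds normal noise of variance $s^2-v\tau_k^2(x)$. Thus $\mathbb E\widehat P_k(\cdot\mid x)=\bar P_k(\cdot\mid x)$. Convolution does not increase $d_H$, so Lemma S1 with $b=c_1$ gives (3).

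By Lemma S2(b), $N_k(x)=N\ge2$ whenever $\mathrm{lev}_k(x)\le D$. Theorem 1(ii) bounds the expected suboptimality in $\bar P$ by

$$5\sqrt{L/N}+2\,\mathbb P^\pi_{\bar P}\Big(\max_k\mathrm{lev}_k>D\Big),\qquad\text{where }\sqrt{L/N}\le cs\sqrt L.$$

Under any policy, a trajectory is a function of $S_1$, the policy's randomization and $Kp$ noise coordinates. This function is the same in $P^*$ and $\bar P$. The two trajectory laws therefore differ in total variation by at most $c_1\sqrt{Kp}\,s^m$. Apply this to both values and to the probability above. ∎

### B.3 Proofs of Theorem 3 and Proposition 1

**The first term.** Let $b=\min\{p,\lfloor\log_2(e^L-1)\rfloor\}$, so $b\ge cL$. Label $2^b$ treatment sequences by the vectors $z\in\{\pm1\}^b$, and call the remaining sequences null. At least one is null. Vectors in $\mathbb R^b$ are padded with zeros to lie in $\mathbb R^p$.

Take $d=1$ and standard normal noise. Let $\phi_k=0$ for $k<K$, and let $\phi_K$ indicate a non-null sequence. The behavior policy follows a non-null sequence with probability $1/D$, so every policy is $D$-covered. The reward is zero for null sequences and $\mathbf 1\{\langle z,S_{K+1}\rangle>0\}$ for the sequence $z$.

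Put $W_K=\beta\nu$, with $\nu$ uniform on $\{\pm1\}^b$ and $\beta^2=\min\{D/(4n),1/b\}$. The value of $z$ is the normal distribution function at $\beta\langle z,\nu\rangle/\sqrt b\in[-1,1]$. Each coordinate with $z_j\ne\nu_j$ therefore loses at least $2\gamma(1)\beta/\sqrt b$. A null sequence is worse than every $z$.

The states $S_1,\dots,S_K$ carry no information on $\nu$, so the sequence chosen by a learned policy is a randomized function of the data. Flipping $\nu_j$ changes the data law by Kullback–Leibler divergence $2n\beta^2/D\le1/2$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. The average loss is thus at least

$$\gamma(1)\beta\sqrt b/2\ \ge\ c\min\{1,\sqrt{Db/n}\}. \tag{S3}$$

**Proposition 1.** Keep these features and this behavior policy, and let the reward indicate a non-null sequence. Use the prior above with $b=p$. For any fixed non-null $x$, let $z\in\{\pm1\}^p$ maximize $\check P_K(\{s:\langle z,s\rangle>0\}\mid x)$. The true probability of this half-space falls short of the best one by at most $\|\check P_K(\cdot\mid x)-P_K^*(\cdot\mid x)\|_1$. The argument for (S3) bounds the average shortfall from below. Finally, the law of $X_K$ under a fixed non-null sequence, which is an optimal policy, does not depend on $\nu$. Integrating over it proves the proposition.

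**The second term.** Put $q=Kp$. If $n<D$ or $q<300$, the first term already gives the theorem, so assume otherwise. Set

$$d=\lceil\log_2(16q)\rceil,\quad n_*=1+8nd/D,\quad M=\max\{4\sqrt{n_*},\,q^{1/(2m)},\,M_m\},\quad\delta=M^{-m}/2.$$

Here $M_m$ is a constant such that $e^{-M^2/2}\le M^{-m}/2$ for all $M\ge M_m$.

*Noise.* Let $f(x)\propto\gamma(x)(1+\delta\cos Mx)$. The last factor is at least $1/2$, and its first $m$ derivatives are bounded by $1/2$. Leibniz's rule gives $|f^{(j)}|\le c_m(1+|x|)^jf$ for some $c_m\ge1$, and also $f\le2\gamma$. So Assumption 2 holds with $\ell=1/\{c_m(1+|x|)\}$ and a constant $B_m$. Direct calculation gives $d_H^2(f,\gamma)\le\chi^2(f\|\gamma)\le\delta^2$ and

$$c_f:=\mathbb E\cos M\varepsilon=\frac{e^{-M^2/2}+\delta(1+e^{-2M^2})/2}{1+\delta e^{-M^2/2}}\in[\delta/3,\,2\delta].$$

*Design.* Let $S_1\in\{0,\dots,d\}$ take each nonzero value with probability $d/D$. Call one first-stage action the *combination*. If it is chosen, every stage has $\phi_k=\mathbf 1\in\mathbb R^d$. Otherwise every stage has $\phi_k=e_{S_1}$, where $e_0=0$. The behavior policy follows a fixed sequence that avoids the combination. Then $\Psi_k=(d/D)I$, and every policy is $D$-covered.

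The reward is $1/2$ without the combination. With it, the reward is

$$\frac12+\frac14\,\mathrm{Im}\prod_{k,j}\big(1+\mathrm i\,q^{-1/2}\sin(MS_{k+1,j})\big).$$

This lies in $[0,1]$ because the product has modulus at most $\sqrt e$.

*Prior.* Draw a uniform sign $\nu$. Given $\nu$, the $q$ rows of $W_1,\dots,W_K$ are independent, each with density

$$\{1+\nu\sin(M\mathbf 1^\top\theta)\}\prod_{a=1}^d\gamma(\theta_a).$$

*The sign determines the best action.* For row $l$, put $y_l=\sin(M\mathbf 1^\top\theta^{(l)})$. Let $t=c_f/\sqrt q\le1/q$. Since $f$ is symmetric, the advantage of the combination is

$$\mathrm{Adv}=\tfrac14\,\mathrm{Im}\prod_l(1+\mathrm i\,ty_l).$$

The product has modulus at least one and argument $\Theta=\sum_l\arctan(ty_l)\in[-1,1]$. We have $\nu\,\mathbb E[y_l\mid\nu]=(1-e^{-2dM^2})/2\ge0.49$. By Chebyshev's inequality, $\nu\sum_ly_l\ge q/4$ with probability at least $15/16$. On that event, $|\arctan z-z|\le|z|^3/3$ gives $\nu\Theta\ge qt/5$, and hence

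$$\nu\,\mathrm{Adv}\ge qt/25\ge\sqrt q\,\delta/75. \tag{S4}$$

*The data do not reveal the sign.* Let $n_a$ count the trajectories with $S_1=a$. By Markov's inequality, $\sum_{a\ge1}n_a\le4nd^2/D$ with probability at least $3/4$. In that case at least $d/2$ indices $a\ge1$ satisfy $n_a+1\le n_*$. Condition on such initial states.

Given $\nu$, the observations belonging to different rows are independent with a common law $Q_\nu$. Let $Q_0$ be the law obtained by setting $\nu=0$ in the prior. Under $Q_0$ the groups $a=1,\dots,d$ are independent. Let $u_a$ be the posterior mean of $e^{\mathrm iM\theta_a}$ under $Q_0$, which depends only on group $a$. Bayes' formula gives

$$\frac{dQ_\nu}{dQ_0}=1+\nu\,\mathrm{Im}\prod_au_a,\qquad\text{so}\qquad\chi^2(Q_\nu\|Q_0)\le\prod_a\mathbb E_{Q_0}|u_a|^2. \tag{S5}$$

Every factor is at most one. Fix $a$ with $n_a+1\le n_*$. Let $\Pi$ be the joint law of $\theta_a$ and its $n_a$ observations when $\nu=0$. Let $\Pi'$ be the same law with $f$ replaced by $\gamma$. Then $\eta:=d_H(\Pi,\Pi')\le\sqrt{n_*}\,\delta\le1/8$, because $\delta\le1/(2M)$.

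Put $\rho^2=\mathbb E_\Pi|u_a|^2=\mathbb E_\Pi[\bar u_ae^{\mathrm iM\theta_a}]$. Under $\Pi'$ the posterior of $\theta_a$ is normal with variance $1/(n_a+1)$, so

$$|\mathbb E_{\Pi'}[\bar u_ae^{\mathrm iM\theta_a}]|\le e^{-M^2/(2n_*)}\le e^{-8}.$$

By Cauchy–Schwarz and $|u_a|\le1$, the expectations under $\Pi$ and $\Pi'$ differ by at most

$$\eta\big(\|u_a\|_{L^2(\Pi)}+\|u_a\|_{L^2(\Pi')}\big)\le\eta(2\rho+\eta).$$

Thus $\rho^2\le e^{-8}+\rho/4+1/64$, which forces $\rho^2\le1/4$.

The right side of (S5) is therefore at most $2^{-d}\le1/(16q)$. It follows that $d_{TV}(Q_\nu^{\otimes q},Q_0^{\otimes q})\le1/4$ for both signs. Removing the conditioning, the data laws given $\nu=1$ and $\nu=-1$ are within $3/4$ in total variation.

*Conclusion.* Read the first action of a learned policy as a guess of $\nu$, with the combination meaning $\nu=1$. The guess is wrong with probability at least $1/8$. With probability at least $1/16$, it is wrong and (S4) holds. The average suboptimality is therefore at least $\sqrt q\,\delta/1200$. Since $n_*\le9nd/D$, this is at least $c\min\{1,\sqrt q\,(D/(nd))^{m/2}\}$. Taking the larger of the two lower bounds proves the theorem. ∎

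### B.4 Proof of Theorem 4

Pass to $\mathcal E$ and the ideal versions of Lemma S2 at a cost of $1/n$, and condition on the first half. The vectors in (5) are jointly normal with mean $W_k\phi_k(x)$. Their first term contributes $\tau_k^2\Sigma_k$ to $\mathrm{Cov}(\widetilde S_i,\widetilde S_j)$, and the remaining terms contribute $(\mathbf 1\{i=j\}-\tau_k^2)\Sigma_k$. They are therefore independent draws from $P_k^*(\cdot\mid x)$, and Assumption 3 holds with $\bar P=P^*$.

Let $\lambda\ge1$ and $t=\max\{\tau_k^2,4/n\}$. If $t\le1/4$, then $N_k-1\ge1/t-2\ge1/(2t)$. If $t>1/4$, then $4\lambda t>1$. In both cases

$$\min\{1,\lambda/(N_k-1)\}\le4\lambda t\le48\lambda\max\{1,\mathrm{lev}_k\}/n.$$

Theorem 1(ii) gives the bound $L/\lambda+96\lambda\bar D/n$, and the stated $\lambda$ proves the first claim. If that $\lambda$ is below one, the claimed bound exceeds one.

The second claim is trivial unless $\bar D(L+\log n)\le n$. In that case $\sqrt{n(L+\log n)/\bar D}\in[1,n]$. Apply Theorem 1(iii) at a grid point within a factor two of this value. ∎

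### B.5 Proof of Theorem 5

The likelihood factorizes over stages, so the $g_k$ are independent given the data. We apply Theorem 1 conditionally on the data, with the roles reversed. The *true* kernels are the random ones, and $\bar P$ is the predictive model.

Lemma S1 with $b=1/(2\sigma)$ verifies Assumption 3 for $N_k=\max\{1,\sigma^2/(2\widehat v_k+\eta)\}$ and any $\eta>0$. The policy $\pi^*$ obtained by backward induction in the true model is backward. For $\lambda\ge1$ we have $\min\{1,\lambda/(N-1)\}\le2\lambda/N$. Theorem 1(i), followed by $\eta\downarrow0$, gives

$$\mathbb E\big[V^{\pi^*}_{P^*,r}-V^{\pi^*}_{\bar P,r}\big]\le L/\lambda+8\lambda\sigma^{-2}\,\mathbb E\,\mathbb E^{\pi^*}_{P^*}\max_k\widehat v_k.$$

Moreover, $V^{\pi^*}_{\bar P,r}\le V^{\widehat\pi}_{\bar P,r}=\mathbb E[V^{\widehat\pi}_{P^*,r}\mid\text{data}]$. Optimizing over $\lambda$ proves the first claim, which is trivial if the optimizer is below one.

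For the rate, fix $k$ and condition on $g$. Let $\varphi$ be the feature map of the kernel and $\Lambda_n=\sum_{i\le n}\varphi(X^{(i)})\otimes\varphi(X^{(i)})$. Then $\widehat v_k=\sigma^2\langle\varphi,(\sigma^2I+\Lambda_n)^{-1}\varphi\rangle$ is a sum of squares of functions in the Hilbert space. Its mean under $\pi^*$ is thus at most $C$ times its mean at a new offline point $X^{(n+1)}$.

Since $\|\varphi\|\le1$, we have $\sigma^2I+\Lambda_{n+1}\preceq(1+\sigma^{-2})(\sigma^2I+\Lambda_n)$. Let $\mu_j$ denote the kernel eigenvalues. Exchangeability and concavity of the trace function below give

$$\mathbb E\widehat v_k(X^{(n+1)})\le\frac{1+\sigma^2}{n+1}\,\mathbb E\,\mathrm{tr}\{\Lambda_{n+1}(\sigma^2I+\Lambda_{n+1})^{-1}\}\le\sum_j\frac{(1+\sigma^2)\mu_j}{\sigma^2+(n+1)\mu_j}\le cn^{1/\omega-1}.$$

Bounding the maximum over stages by the sum finishes the proof. ∎

## C Proofs of Auxiliary Lemmas

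**Proof of Lemma 1.** By scaling, take $B=1$, so that $\sum_{i\ge1}\mathbb E|\varepsilon|^i/i!\le1$. For complex $|z|\le1/2$ we have $|\mathbb Ee^{z\varepsilon}-1|\le1/2$, and hence $|1/\mathbb Ee^{z\varepsilon}-1|\le1$. By Cauchy's estimate, $1/\mathbb Ee^{z\varepsilon}=\sum_ja_jz^j$ with $a_0=1$ and $|a_j|\le2^j$. Define the signed density

$$w_0=\sum_{j=0}^Ja_j(-1)^j\gamma_v^{(j)},\qquad\int w_0=1.$$

In $f*w_0=\mathbb Ew_0(\cdot-\varepsilon)$, expand the $j$-th term to order $J-j$ in $\varepsilon$. By the choice of the $a_j$, the polynomial terms sum to $\gamma_v$. The remainders have total $L_1$ norm at most

$$\|\gamma_v^{(J+1)}\|_1\sum_{j=0}^J2^j\frac{\mathbb E|\varepsilon|^{J+1-j}}{(J+1-j)!}\le2^J\sqrt{(J+1)!}\;v^{-(J+1)/2}\le2^{-J}.$$

Next let $Z,Z'$ be independent standard normals and $\zeta=(Z+\mathrm iZ')/\sqrt v$. The $j$-th Hermite polynomial at $z$ equals $\mathbb E(z+\mathrm iZ')^j$. Therefore $(w_0/\gamma_v)(\sqrt vZ)=\mathbb E[\sum_{j\le J}a_j\zeta^j\mid Z]$. Also

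$$\sum_{j=1}^J|a_j\zeta^j|\le\sum_{j=1}^J2^{-j}|4\zeta|^j\le1+|4\zeta|^J.$$

The negative part of $w_0$ thus has mass at most $\mathbb E|4\zeta|^J\le(16J/v)^{J/2}=2^{-J}$. Let $w$ be the normalized positive part. Then $\|w-w_0\|_1\le2\cdot2^{-J}$, so $\|f*w-\gamma_v\|_1\le3\cdot2^{-J}$. ∎

**Proof of Lemma 2.** The moment condition lets us take $f=0$ on $\{\ell=0\}$. Define

$$f_s=\sum_{0\le2j<m}\frac{(-s^2/2)^j}{j!}f^{(2j)},\qquad\vartheta=\min\{1,(\ell/(2s)-1)_+\},\qquad g=\vartheta^2f_s.$$

Where $\ell\ge2s$, Assumption 2 gives $|f_s-f|\le(e^{1/8}-1)f\le f/2$ and $|f_s'|\le2f/\ell$. Also $|\vartheta'|\le2/\ell$ almost everywhere. So $0\le g\le2f$, and $\sqrt g$ is locally Lipschitz with $|(\sqrt g)'|\le c\sqrt f/\ell$. Since $\mathbb E\ell(\varepsilon)^{-2}\le B$, we obtain $d_H(g,g(\cdot-t))\le c|t|$.

Let $Z$ be standard normal, and put

$$T(x)=\mathbb E\big[g(x-sZ)\,\mathbf 1\{s|Z|\le\ell(x)/2\}\big].$$

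If $|x-y|>\ell(x)/2$, then $\ell(y)<3|x-y|$. Markov's inequality therefore gives

$$\|g*\gamma_{s^2}-T\|_1\le2\int f(y)\,\mathbb P(3s|Z|>\ell(y))\,dy\le cs^{2m}. \tag{S6}$$

We claim that $|T-f|\le c(s/\ell)^mf$ on $\{\ell>0\}$. In the window $|y-x|\le\ell(x)/2$ we have $\ell(y)\ge\ell(x)/2$, and so $f(y)\le ef(x)$ by Grönwall's inequality. If $\ell(x)<8s$, the claim follows from $0\le T(x)\le2ef(x)$.

If $\ell(x)\ge8s$, then $\vartheta=1$ in the window. Expand each $f^{(2j)}(x-sZ)$ about $x$, keeping derivatives of $f$ of order below $m$. The remainders contribute at most $c(s/\ell(x))^mf(x)$. Removing the restriction on $Z$ from the polynomial terms costs at most

$$cf(x)\,\mathbb E\big[(1+|Z|)^m\mathbf 1\{|Z|>\ell(x)/(2s)\}\big]\le c(s/\ell(x))^mf(x).$$

The unrestricted polynomial terms sum to $f(x)$, because the power series of $e^{-t}$ and $e^t$ multiply to one. This proves the claim.

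Hence $d_H^2(T,f)\le\int(T-f)^2/f\le cs^{2m}$. With (S6), this gives $d_H(g*\gamma_{s^2},f)\le cs^m$. In particular $|(\int g)^{1/2}-1|\le cs^m$. For small $s$, the density $g_s=g/\int g$ has both required properties. ∎

**Proof of Lemma S1.** For $z\le2$ and $u,u'\ge0$,

$$zu^2-4(u-u')^2\le\frac{4z}{4-z}u'^2\le(e^z-1)u'^2.$$

The first inequality follows by maximizing over $u$. The second is equivalent to $(4-z)e^z\ge4+3z$. This holds because the left side is convex on $(-\infty,2]$ and the right side is its tangent at zero.

Shift $\psi$ so that $P_ye^\psi=1$, which forces $\psi\le2$. Take $z=\psi$, let $u,u'$ be the square roots of the densities of $P_x,P_y$, and integrate. This yields

$$P_x\psi-\log P_ye^\psi\le4d_H^2(P_x,P_y)\le4b^2\|x-y\|^2.$$

The case $\tau=0$ follows by taking $x=y$. For $\tau>0$ we use the dual form of the Gaussian transport inequality (Talagrand, 1996; Bobkov and Götze, 1999). It states that, for bounded measurable $\Xi$,

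$$\mathbb E\exp\Big(\inf_y\Big\{\Xi(y)+\frac{\|U-y\|^2}{2\tau^2}\Big\}\Big)\le\exp\{\mathbb E\,\Xi(U)\}.$$

Take $\Xi(y)=N\log P_ye^\psi$. Since $4Nb^2\le1/(2\tau^2)$, the infimum is at least $NP_U\psi$. Jensen's inequality gives $\mathbb E\,\Xi(U)\le N\log\mathbb EP_Ue^\psi$. ∎

**Proof of Lemma S2.** Offline features lie in the range of $\Psi_k$ almost surely. The rank of $\Psi_k$ equals their mean leverage, so it is at most $\kappa$.

We use the matrix Chernoff bound (Tropp, 2012). Let $z_1,\dots,z_{n/2}\in\mathbb R^\varrho$ be independent with $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le\kappa$. Then all eigenvalues of $\sum_iz_iz_i^\top$ lie in $[n/4,3n/4]$ with probability at least $1-2\varrho e^{-n/(20\kappa)}$.

Apply this to the whitened features. By Assumption 1, with probability at least $1-1/n$, both Gram matrices at every stage lie between $n\Psi_k/4$ and $3n\Psi_k/4$. Let $\mathcal E$ be this event for the first half. On $\mathcal E$ we have $n\Psi_k/12\preceq\Omega_k\preceq n\Psi_k/4$, which gives (b). On the event for both halves, we also have $\Lambda_k\succeq\Omega_k$ for every $k$.

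Work on $\mathcal E$. Let $\mathcal G_k$ be generated by the first half and by everything preceding the $k$-th transitions in the second half, including auxiliary variables of earlier stages. The matrices $\Phi_k$, $O_k$ and $T_k$ are $\mathcal G_k$-measurable.

Suppose $\Lambda_k\succeq\Omega_k$. The two matrices then have the same range, so $\Omega_k^+\succeq\Lambda_k^+$ and (4) is defined. Given $\mathcal G_k$, the columns of $Y_kO_k$ are independent $N(0,\Sigma_k)$ and independent of $Y_k\Phi_k$. Hence $\widehat W_k$ is normal with mean $W_k\Omega_k\Omega_k^+$ and

$$\mathrm{Cov}(\widehat W_k\phi,\widehat W_k\phi')=(\phi^\top\Omega_k^+\phi')\,\Sigma_k.$$

It is independent of the remaining $n/2-2\varrho_k\ge n/4$ residual vectors.

This joint law depends only on the first half. If $\Lambda_k\succeq\Omega_k$, define the ideal version to be the computed one. Otherwise define it by a fresh draw from the same law. The ideal stage-$k$ variables are then $\mathcal G_{k+1}$-measurable and, given the first half, independent of $\mathcal G_k$. This proves (a) and (c). ∎
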